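\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bbm}
\usepackage{times}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}

\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbbm{1}}

\begin{document}

\title{\bf Idealized Random Planted Forests: The Order of Splits Can Cause Inconsistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of random planted forests of Hiabu, Mammen and Meyer concerns an idealized algorithm. It keeps one partition for each set of at most $r$ covariates and, after a split, averages residuals over the leaves of that partition. The theory rests on the claim that logarithmically many final sweeps through the partitions erase the order of the splits. We show that this fails for every $r\geq2$. Suppose there are at least three covariates, the design density is smooth and positive, the regression function is smooth, and a non-degeneracy condition holds. We construct an order of splits that satisfies all their conditions on the partitions and makes both the tree and the forest inconsistent in $L_1$. The order depends on the distribution but not on the sample.

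Under the same assumptions we determine how fast a tree forgets, now allowing any number of splits per step. Let $N$ rounds of growth be followed by $K$ sweeps on regular partitions of mesh $h\geq n^{-1/(r+2)}$. For $(\log n)^3\leq N\leq h^{-2}$ and $K=o(N/h^2)$, the worst-case in-sample squared error is of exact order $\min\{1,N/K\}$. If the fitted values are instead reset to zero after growth, $O(\log(1/h))$ sweeps give in-sample squared error $O(h^2\log^2(1/h))$.
\end{abstract}

\newpage

\section{Introduction}

Tree ensembles predict well but are hard to read, whereas a sum of functions of one or two variables can be plotted term by term. The random planted forest (rpf) of \citet{hmm}, henceforth HMM, is a tree ensemble whose output is such a sum. It estimates regression functions of the form
\begin{equation}\label{eq:model}
m(x)=\sum_{t\in T_r}m_t(x_t),\qquad T_r=\{t\subseteq\{1,\dots,d\}\ |\ |t|\leq r\}.
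\end{equation}
Each leaf has a type $t\in T_r$, and leaves of different types overlap. Their values are therefore built up by averaging residuals while the tree grows. Unlike an ordinary regression tree, a planted tree is not determined by the data and its final leaves. It also depends on the order in which the leaves were created.

HMM study an idealized version with one partition per type. They argue that the order is forgotten once every type has been updated about $\log n$ times at the end of the algorithm, so that a tree is close to the least squares fit on its final leaves. From this they derive a rate for trees (their Theorem 4.1) and a rate for forests (their Theorem 4.2), which is optimal up to logarithms for $r\leq2$. We ask how far such a theory can reach if it places no condition on the early history of the tree. The answer is that it cannot go beyond $r=1$.

For smooth regression functions and smooth positive design densities we prove the following. The first two results need $d\geq3$ and the non-degeneracy Condition \ref{condB}.
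\begin{itemize}
\item For every $r\geq2$ there is an order of splits that satisfies all conditions of HMM on the partitions, and for which the tree and the forest are inconsistent (Theorem \ref{thm:incons}). The final partitions are randomly shifted grids, and for $r=2$ they have the mesh $n^{-1/6}$ used by HMM. One instance is $r=2$, $d=3$, with regression function and design density
\begin{equation}\label{eq:example}
m(x)=x_2-\tfrac12,\qquad p(x)=1+\vartheta(2x_2-1)(2x_3-1),\qquad 0<|\vartheta|<1.
\end{equation}
Here $X_1$ is irrelevant and independent of everything else. The forest nevertheless gives it a main effect that does not tend to zero.
\item Allow any number of splits per step. After $N$ rounds of growth and $K$ sweeps on regular final partitions of mesh $h$, the worst-case in-sample squared error is of exact order $\min\{1,N/K\}$, provided that $nh^{r+2}\geq1$, $(\log n)^3\leq N\leq h^{-2}$ and $K=o(N/h^2)$ (Theorem \ref{thm:sharp}). A guarantee of consistency thus requires much more time for backfitting than for growing.
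\item The rate claimed for trees already fails for two independent uniform covariates and a linear function. One early split is enough (Theorem \ref{thm:stump}).
\item For every $r$, discarding the fitted values and backfitting from zero on regular final partitions restores the tree rate in sample, up to a logarithm, in logarithmically many sweeps (Theorem \ref{thm:restart}).
\end{itemize}

The mechanism is as follows. For $r\geq2$ a function of $x_1$ can be stored in the type $\{1\}$ or in a type such as $\{1,2\}$. Add a staircase to one of them and subtract it from the other. If their cuts in $x_1$ agree, the fit is unchanged. If the cuts interlace, a square wave remains whose amplitude is the height of one stair. This wave has almost mean zero on every leaf, so backfitting hardly sees it. The difficulty is to make the algorithm build such a staircase by itself, starting from zero, when the target is smooth and the stairs must have height of order one on a grid whose mesh tends to zero. We achieve this with three coarse partitions on which the least squares fit contains the staircase.

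Our results concern the update that HMM describe in their Section 4 and write out in their Appendix B, namely averaging residuals over leaves. They rewrite this update as an integral recursion, their equation (4). For a coordinate shared by two types, that recursion keeps the coordinate fixed, whereas a leaf average also integrates over it. The two can differ as soon as a cut of one type passes through a leaf of the other in a shared coordinate. Their Lemma 4.3 uses the leaf averages and their Lemma 4.5 uses the recursion. For $r=1$ no coordinate is shared and the problem does not arise. We make no claim about the estimator obtained by reading (4) literally. Our orders of splits are constructed for the purpose, and we also make no claim about typical random orders or the CART version of rpf.

The analysis of backfitting through products of projections goes back to work such as \citet{buja} and \citet{mln}. Least squares fits in model \eqref{eq:model} were studied by \citet{stone} and \citet{huang}, from whom we take the use of stable functional decompositions and of the equivalence of empirical and population norms. In Hilbert space, products of three projections can diverge \citep{km}. Polynomial rates for cyclic products, and their sharpness, were obtained by \citet{bs}, \citet{bk} and \citet{rz}. An estimate from the last paper is a main tool below. In that literature the examples are obtained by choosing abstract subspaces or starting vectors. Here the subspaces must consist of histograms and the starting vector is a fixed smooth function plus noise. Negative results for ordinary trees and forests exploit greedy splits \citep{bdl}, very small leaves \citep{ckt}, or the inability of one partition to use additivity \citep{tay}. None of these occurs here, and least squares on our final partitions has in-sample squared error $O(h^2)$. Randomly shifted grids were used as a model for forests by \citet{ag}.

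In summary, once interactions are allowed, a theory for the idealized algorithm has to restrict the history of a tree, outlast it, or discard it.

\section{Idealized Random Planted Forests}

\subsection{Setup}

Fix $2\leq r\leq d$. We observe i.i.d.\ pairs $(X_i,Y_i)$, $i=1,\dots,n$, with $X_i\in(0,1]^d$ and $Y_i=m(X_i)+\varepsilon_i$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L_2(P)$ and $L_1(P)$, where $P$ is the law of $X_i$, and $\|\cdot\|_n$ for the empirical $L_2$ norm. The inner products are $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_n$. Throughout, the mesh $h=h_n$ satisfies
\begin{equation}\label{eq:mesh}
1/h\in\mathbb N,\qquad h\to0,\qquad nh^{r+2}\geq1 .
\end{equation}

\subsection{Notation on Trees}

For each type $t\in T_r$ a tree keeps a partition of $(0,1]^d$ into boxes, called \textit{leaves}, and a function $\widehat m_t$ that is constant on them. Initially the partitions are trivial and $\widehat m_t=0$. A \textit{split} cuts one leaf of type $t$ in two along a coordinate in $t$. A \textit{step} consists of three actions.
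\begin{itemize}
\item[(a)] Select a type $t$.
\item[(b)] Make finitely many splits in its partition, possibly none.
\item[(c)] On each leaf of type $t$ that contains data, add to $\widehat m_t$ the mean of the residuals $Y_i-\sum_{t'}\widehat m_{t'}(X_i)$ in that leaf.
\end{itemize}
A \textit{schedule} is a finite list of choices in (a) and (b). All our schedules are independent of the sample. A schedule is \textit{elementary} if each step with $t\neq\emptyset$ makes exactly one split, as in Appendix B of HMM. The tree estimator is $\widehat m=\sum_t\widehat m_t$ after the last step. A forest is the average of $V$ trees with i.i.d.\ schedules, all fitted to the same sample.

A \textit{visit} is a run of consecutive steps of the same type. A \textit{sweep} consists of one step for each type, in an order fixed once and for all. A schedule has \textit{class} $(N,K)$ if at most $|T_r|N$ visits are followed by $K$ sweeps in which every update (c) uses the final partition of its type. It is \textit{regular} if every final leaf of type $t$ has side lengths in $[h/2,2h]$ in the coordinates of $t$.

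Let $\G_t$ be the space of functions that are constant on the final leaves of type $t$. Put $\G=\sum_t\G_t$, and let $\widehat P$ be the empirical orthogonal projection onto $\G$. A step subtracts from the residual vector its empirical projection onto the current histograms of one type. Since partitions are only refined, a visit has the same effect on the residuals as its last update alone. Let $g_1,g_2,\dots$ be the increments of the fit in successive visits, starting from a residual vector $R$. By Pythagoras' theorem,
\begin{equation}\label{eq:energy}
\sum_i\|g_i\|_n^2\leq\|\widehat PR\|_n^2 .
\end{equation}
The vector of fitted values is $(I-Q)Y=(I-Q)\widehat PY$, where $Q$ is a product of orthogonal projections. For a regular schedule $\dim\G=O(h^{-r})$. For independent errors of variance $\sigma^2$, \eqref{eq:mesh} therefore gives
\begin{equation}\label{eq:noise}
E\|(I-Q)\varepsilon\|_n^2\leq4E\|\widehat P\varepsilon\|_n^2\leq4\sigma^2\dim\G/n=O(h^2).
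\end{equation}

\subsection{Shifted Grids}\label{sec:grids}

All our examples end in the following partitions. They depend on a shift $U\in[0,1)^d$, an offset $\delta\in[h^2,1/2]$ and integers $1\leq j_0<j_1\leq1/h-2$. The \textit{common grid} has the cuts $(j+U_k)h$, $j=1,\dots,1/h-2$, in coordinate $k$. We write $\xi_j=(j+U_1)h$. Every type $t\neq\{1\}$ uses the common grid in its coordinates. The type $\{1\}$ uses the cut $\xi_j+\delta h$ for $j_0<j<j_1$ and the cut $\xi_j$ otherwise. These partitions are regular.

For $F\in\G$ and $j_0<j<j_1$, let $\Delta_jF$ be the jump of $F$ across the hyperplane $x_1=\xi_j+\delta h$. Only the type $\{1\}$ has a cut there. Hence $\Delta_jF$ is a number, and $\Delta_j$ vanishes on $\G_t$ for $t\neq\{1\}$.

\section{Theoretical properties}

\subsection{Main results}

The first condition is in force throughout.

\begin{condition}\label{condA}
The design has a positive, continuously differentiable density $p$ on $[0,1]^d$. The function $m$ has the form \eqref{eq:model} with continuously differentiable $m_t$. The errors are $N(0,\sigma^2)$ with $\sigma\geq0$, independent of the covariates.
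\end{condition}

The second condition excludes degenerate pairs $(p,m)$. Here $X_1,\dots,X_d$ denote the coordinates of a generic covariate vector $X$.

\begin{condition}\label{condB}
We have $d\geq3$, and after relabelling the coordinates there are $x^\circ,\lambda,\lambda'\in(0,1)$ and $q\in\{2,3\}$, with $q=3$ if $r=2$, such that $\psi=\one(X_2\leq\lambda)$ and $\chi=\one(X_q\leq\lambda')$ satisfy
\[
\mathrm{Cov}^\circ(\psi,\chi)\neq0,\qquad E^\circ\big[\{m(X)-E^\circ[m(X)\,|\,\chi]\}\psi\big]\neq0 .
\]
The superscript $\circ$ indicates conditioning on $X_1=x^\circ$.
\end{condition}

For $r\geq3$ this holds for every design, as soon as some $E[m(X)|X_k,X_l]$ is not constant. For $r=2$ it holds for all $m$ outside a hyperplane, as soon as two covariates are conditionally dependent given a third. It holds in example \eqref{eq:example}. See Appendix \ref{app} for these claims.

\begin{theorem}\label{thm:incons}
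Assume Conditions \ref{condA} and \ref{condB}. Let $h\asymp n^{-1/(2r+2)}$, $(\log n)^2=o(K)$, $K=o(1/h)$, and $V\leq n^a$ for a fixed $a$. There are $c>0$ and a random elementary schedule, depending on $(p,m)$, with the following properties. It has $S\asymp h^{-r}$ steps and finishes with $K$ sweeps. Its final partitions are those of Subsection \ref{sec:grids} with $\delta=1/2$ and $U$ uniform on $[0,1)^d$. Moreover:
\begin{itemize}
\item[(i)] Conditions 3--8 of HMM hold with $\delta_{1,n}=h(\log n)^3$ and with all their other sequences $\delta_{i,n},\eta_{i,n}$ equal to $h\log n$.
\item[(ii)] The tree satisfies $\|\widehat m-m\|_1\geq c$ with probability tending to one.
\item[(iii)] If $V\to\infty$, the forest satisfies $\|V^{-1}\sum_{v=1}^V\widehat m^v-m\|_1\geq c$ with probability tending to one.
\end{itemize}
\end{theorem}

The proof is in Subsection \ref{sec:proof1}. The remaining assumption of HMM, their Condition 2, holds if in addition $p$ and the $m_t$ are twice continuously differentiable and the $m_t$ are centered. This is the case in \eqref{eq:example}. There, up to logarithms, their Theorems 4.1 and 4.2 would bound both errors by $n^{-1/6}$. The error of a tree oscillates at scale $h$. To keep it from averaging out in the forest, our schedule chooses its sign according to $U_1$, which the conditions of HMM permit.

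We next determine how many sweeps are needed. In this result steps need not be elementary.

\begin{theorem}\label{thm:sharp}
Assume Condition \ref{condA}.
\begin{itemize}
\item[(i)] There is a constant $C$ such that every regular schedule of class $(N,K)$, $N,K\geq1$, satisfies
\[
E\|\widehat m-m\|_n^2\leq C\big(h^2+\min\{1,N/K\}\big).
\]
\item[(ii)] Assume also Condition \ref{condB}, $(\log n)^3\leq N\leq h^{-2}$ and $K=o(N/h^2)$. There are $c>0$ and a regular schedule of class $(N,K)$ such that, with probability tending to one,
\[
\min\big\{\|\widehat m-m\|_n^2,\ \|\widehat m-m\|^2\big\}\geq c\min\{1,N/K\}.
\]
This schedule consists of $N$ sweeps on one family of partitions and $K$ sweeps on a refinement of it.
\end{itemize}
\end{theorem}

The proof is in Subsection \ref{sec:proof2}. Under Condition \ref{condB} and in this range of $N$, in-sample consistency holds for all regular schedules of class $(N,K)$ if and only if $K/N\to\infty$. The bound $O(h^2)$ holds for all of them if and only if $N/h^2=O(K)$. In (ii) the types are selected in strict rotation from the first step to the last. So for schedules that need not be elementary, even strict rotation does not ensure consistency.

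Condition \ref{condB} leaves out $d=2$, and it leaves out independent covariates when $r=2$. We do not know whether inconsistency can occur there, but the rate still fails.

\begin{theorem}\label{thm:stump}
Let $2\leq r\leq d$, $p\equiv1$ and $m(x)=x_1-1/2$. Let $h$ and $K$ be as in Theorem \ref{thm:incons}. There is an elementary schedule that makes one split of type $\{1\}$, then grows the types one after another, and finishes with $K$ sweeps, such that statement (i) of Theorem \ref{thm:incons} holds and, for some $c>0$,
\[
\|\widehat m-m\|\geq c\,(h/K)^{1/2}
\]
with probability tending to one.
\end{theorem}

For $K\asymp(\log n)^3$ the error is thus at least $h^{1/2}$ instead of $h$, up to logarithms. Our last result shows that the inherited fitted values are responsible. A schedule of class $(0,K)$ amounts to growing the partitions in any way, resetting all $\widehat m_t$ to zero, and making $K$ sweeps.

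\begin{theorem}\label{thm:restart}
Under Condition \ref{condA} there is a constant $C$ such that every regular schedule of class $(0,K)$ with $K\geq C\log(1/h)$ satisfies $E\|\widehat m-m\|_n^2\leq Ch^2\log^2(1/h)$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:incons}}\label{sec:proof1}

The letters $c$ and $C$ stand for positive constants that may vary from line to line. They may depend on $d,r,p,m,\sigma$ and $a$, but not on $n,N,K,U$ or $\delta$. The lemmas of this subsection hold for every $h$ satisfying \eqref{eq:mesh}.

\begin{lemma}\label{lem:rz}
Let $P_1,\dots,P_\ell$ be orthogonal projections in a real Hilbert space and $T=(I-P_\ell)\cdots(I-P_1)$. If $f_i$ lies in the range of $P_i$ for each $i$, then
\[
\Big\|T^k\sum_if_i\Big\|\leq C_\ell\,k^{-1/2}\sum_i\|f_i\|,\qquad k\geq1,
\]
where $C_\ell$ depends only on $\ell$.
\end{lemma}

\begin{proof}
Lemma 4.1(iii) of \citet{rz} states that $\sup_k\max_i k^{1/2}\|T^kP_i\|$ is finite for every such system. If it were unbounded along a sequence of systems with the same $\ell$, it would be infinite for their orthogonal direct sum.
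\end{proof}

For the partitions of Subsection \ref{sec:grids}, let $\Omega$ be the event that $\|Y\|_n^2\leq EY_1^2+1$ and
\begin{equation}\label{eq:equiv}
\tfrac12\|F\|^2\leq\|F\|_n^2\leq\tfrac32\|F\|^2\qquad\text{for all }F\in\G .
\end{equation}
On $\Omega$ an element of $\G$ is determined by its values at the data, and the fit after any step has norm at most $C$.

\begin{lemma}\label{lem:grid}
The partitions of Subsection \ref{sec:grids} have the following properties.
\begin{itemize}
\item[(i)] For $F\in\G$ we have $\|F\|_1\geq c\delta h\sum_j|\Delta_jF|$ and $\|F\|^2\geq c\delta h\sum_j(\Delta_jF)^2$.
\item[(ii)] There is $m_h\in\G$ with $\|m-m_h\|_\infty\leq Ch$ and $\Delta_jm_h=0$ for all $j$.
\item[(iii)] If $F\in\G$ and $\Delta_jF=0$ for all $j$, then $F=\sum_tF_t$ with $F_t\in\G_t$ and $\sum_t\|F_t\|\leq C\|F\|$.
\item[(iv)] For $F\in\G$ we have $\|F\|_\infty^2\leq Ch^{-r-1}\|F\|^2$. The probability that \eqref{eq:equiv} fails is at most $Cn\exp(-cn^{1/(r+2)})$.
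\end{itemize}
\end{lemma}

\begin{proof}
Fix $x_2,\dots,x_d$. On $(\xi_j,\xi_{j+1}]$ the function $F$ takes two values that differ by $\Delta_jF$, each on an interval of length at least $\delta h$. This gives (i). For (ii), approximate each $m_t$ on the common grid and regard the approximation of $m_{\{1\}}$ as an element of $\G_{\{1,2\}}$.

Now let $F=\sum_{t\in T_r}F_t$ be the Hoeffding decomposition of $F\in\G$ with respect to Lebesgue measure. Its terms are orthogonal for that measure, so $\sum_t\|F_t\|\leq C\|F\|$. For $t\neq\{1\}$, $F_t$ is a step function on the common grid. The term $F_{\{1\}}$ is constant on intervals of length at least $\delta h\geq h^3$. If all $\Delta_jF$ vanish, it lies in $\G_{\{1,2\}}$, which gives (iii). In any case each $F_t$ is constant on boxes of volume at least $h^{r+1}$, which gives the first part of (iv).

Finally, suppose that a space of dimension $D$ satisfies $\|F\|_\infty^2\leq B\|F\|^2$. By the matrix Chernoff inequality \citep[Theorem 1.1]{tropp}, \eqref{eq:equiv} fails on this space with probability at most $2D\exp\{-n/(10B)\}$. Here $D\leq Cn$ and $nh^{r+1}\geq n^{1/(r+2)}$ by \eqref{eq:mesh}.
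\end{proof}

We now build the coarse partitions. Put $t^\circ=\{1,3\}$ if $q=3$ and $t^\circ=\{1,2,3\}$ if $q=2$. Define $\psi$ and $\chi$ as in Condition \ref{condB}, with $\lambda$ and $\lambda'$ rounded to the nearest cuts of the common grid. A \textit{period} is a slab $\xi_j<x_1\leq\xi_{j+3}$, with local coordinate $y=(x_1-\xi_j)/h\in(0,3]$. The \textit{first pattern} on a period is
\[
\begin{array}{ll}
\text{type }\{1,2\}: & \{y\leq1,\ \psi=0\},\quad\{y\leq1,\ \psi=1\},\quad\{y>1\};\\[2pt]
\text{type }t^\circ: & \{\chi=0\},\quad\{y\leq2,\ \chi=1\},\quad\{y>2,\ \chi=1\};\\[2pt]
\text{type }\{1\}: & \text{one cut, at }y^*=2+\delta .
\end{array}
\]
The \textit{second pattern} has the mirror images of the first two partitions under $y\mapsto3-y$, and its cut of type $\{1\}$ is at $y^*=1+\delta$. For either pattern, project $\one(y>y^*)$ in $L_2(P)$, restricted to the period, onto the sum of the histogram spaces of types $\{1,2\}$ and $t^\circ$. Let $e$ be the residual, extended by zero outside the period, and put
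\[
\beta=\langle m,e\rangle/\|e\|^2 .
\]
This number will be the height of one stair. The next lemma shows that it stays away from zero as $h\to0$.

\begin{lemma}\label{lem:local}
Under Condition \ref{condB} there are $0<\alpha<\alpha'<1$ and $0<\beta_{\min}\leq\beta_{\max}$ such that the following holds for small $h$, all $U$ and $\delta$, and every period inside $\{\alpha\leq x_1\leq\alpha'\}$.
\begin{itemize}
\item[(i)] The two patterns give values of $\beta$ of opposite signs. For both, $\beta_{\min}\leq|\beta|\leq\beta_{\max}$ and $\|e\|^2\geq ch$.
\item[(ii)] On the period, every $F$ in the sum of the two histogram spaces is a sum of one histogram of each type, both of norm at most $C\|F\|$.
\end{itemize}
\end{lemma}

\begin{proof}
First replace $x_1$ by $x^\circ$ in $p$ and $m$, do not round $\lambda$ and $\lambda'$, and allow $\delta\in[0,1/2]$. Up to a constant factor the inner product is then $\int_0^3E^\circ[fg]\,\mathrm dy$. For the first pattern, the sum of the two histogram spaces has the basis
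\begin{equation}\label{eq:basis}
1,\quad\one(y\leq1),\quad\psi\one(y\leq1),\quad\chi,\quad\chi\one(y>2).
\end{equation}
Let $\rho$ be the residual of $m$ after projection onto this space. On $i-1<y\leq i$ it equals a function $\rho_i$ of $(x_2,\dots,x_d)$. From \eqref{eq:basis},
\[
m-\rho_2\in\mathrm{span}(1,\chi),\qquad\rho_3-\rho_2\in\mathrm{span}(\chi),\qquad\rho_1-\rho_2\in\mathrm{span}(1,\psi),
\]
and the normal equations are
\[
E^\circ\rho_1=E^\circ[\rho_1\psi]=E^\circ[\rho_2+\rho_3]=E^\circ[\rho_3\chi]=E^\circ[(\rho_1+\rho_2)\chi]=0 .
\]
We claim that $E^\circ\rho_3\neq0$. Otherwise $E^\circ\rho_2=0$ as well, so that $\rho_3=\rho_2$. Then $E^\circ[\rho_2\chi]=0$ and $E^\circ[\rho_1\chi]=0$. Thus $\rho_1-\rho_2$ is an element of $\mathrm{span}(1,\psi)$ orthogonal to $1$ and $\chi$. Since $\mathrm{Cov}^\circ(\psi,\chi)\neq0$, it is zero. Hence $\rho_1=\rho_2=m-E^\circ[m|\chi]$, and $E^\circ[\rho_1\psi]=0$ contradicts Condition \ref{condB}.

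For the first pattern we get
\[
\langle m,e\rangle=\langle\rho,\one(y>2+\delta)\rangle=(1-\delta)E^\circ\rho_3 .
\]
For the second pattern, reflection gives
\[
\langle m,e\rangle=\langle\rho,\one(y<2-\delta)\rangle=E^\circ\rho_1+(1-\delta)E^\circ\rho_2=-(1-\delta)E^\circ\rho_3 .
\]
All functions in \eqref{eq:basis} are constant on $\{y>1,\chi=0\}$. On this set $\one(y>2+\delta)$ and $\one(y<2-\delta)$ take each of the values $0$ and $1$ on a $y$-interval of length at least $1/2$. So $\|e\|^2$ is bounded away from zero, uniformly in $\delta$. It is also at most $3$.

Return to the actual period and divide all inner products by $hp_1(x^\circ)$, where $p_1$ is the marginal density of $X_1$. Consider the inner products among $m$, the step function and the five basis functions. They differ from those of the problem just solved by at most $C(\alpha'-\alpha+h)$ if $\alpha<x^\circ<\alpha'$. The Gram matrix of \eqref{eq:basis} is invertible in that problem. For a short interval and small $h$ its inverse therefore stays bounded, and (i) follows by continuity. For (ii), assign the first three basis functions to the type $\{1,2\}$ and the last two to $t^\circ$.
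\end{proof}

We join the periods to form staircases. Let $N\to\infty$ with $N\leq h^{-2}$, and put
\[
\kappa=\lceil\beta_{\max}/\beta_{\min}\rceil,\qquad L=\lfloor\eta\sqrt N\rfloor ,
\]
where the constant $0<\eta\leq(\alpha'-\alpha)/\{6(1+\kappa)\}$ is fixed in Lemma \ref{lem:coarse}. A \textit{block} consists of $(1+\kappa)L$ consecutive periods. Its width is at most $(\alpha'-\alpha)/2$. Starting at the index $j_0=\lceil\alpha/h\rceil$, lay down as many blocks as possible subject to $(j_1+1)h\leq\alpha'$, where $j_1$ is the index at which the last block ends. There are at least $c/(Lh)$ blocks, with $c$ independent of $\eta$. With $b$ running through the indices at which blocks start, define
\[
\varphi(z)=\frac1{3L}\sum_b\big(\min\{z-b,\ b+3L-z\}\big)_+,\qquad\Lambda(F)=h\sum_{j_0<j<j_1}\varphi(j)\,\Delta_jF .
\]
The function $\varphi$ does not depend on $U$. It takes values in $[0,1/2]$, has Lipschitz constant $1/(3L)$ and vanishes outside $(j_0,j_1)$. For $F\in\G$,
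\begin{equation}\label{eq:Lbound}
|\Lambda(F)|\leq h\sum_j|\Delta_jF|\leq\Big\{h\sum_j(\Delta_jF)^2\Big\}^{1/2}.
\end{equation}
The key property of $\Lambda$ is that one visit hardly changes it:
\begin{equation}\label{eq:slow}
\Lambda(g)=0\ \text{ for }g\in\G_t,\ t\neq\{1\},\qquad|\Lambda(g)|\leq C\|g\|/L\ \text{ for }g\in\G_{\{1\}} .
\end{equation}
Indeed, let $g^{(j)}$ be the value of $g\in\G_{\{1\}}$ to the right of its $j$th cut. Summation by parts gives $\Lambda(g)=h\sum_{j_0\leq j<j_1}g^{(j)}\{\varphi(j)-\varphi(j+1)\}$, and every leaf has width at least $h/2$.

\begin{lemma}\label{lem:coarse}
Under Condition \ref{condB} there are $\eta,c_0>0$ such that the following holds for large $n$. For all $U$, $\delta$ and $\tau\in\{-1,1\}$ there are coarsenings of the partitions of Subsection \ref{sec:grids} such that the fit $F_N$ after $N$ sweeps on them satisfies, on $\Omega$,
\[
\tau\Lambda(F_N)\geq3c_0-C\zeta,\qquad h\sum_j(\Delta_jF_N)^2\leq C .
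\]
Here $\zeta\geq0$ is a random variable with $E[\zeta^2\one_\Omega]\leq Ch$.
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\eta$. The types $\{1\}$, $\{1,2\}$ and $t^\circ$ are cut at $\xi_{j_0}$ and $\xi_{j_1}$. The last two are also cut at the ends of all periods. Each period receives one of the two patterns. All other types keep the trivial partition. Write $a_i$ for the cut of type $\{1\}$ in the $i$th period, and $e_i,\beta_i$ for the corresponding $e,\beta$.

The patterns are chosen from left to right. In the first $L$ periods of a block take $\tau\beta_i>0$. In the other $\kappa L$ periods take $\beta_i\sum_{l<i}\beta_l\leq0$. Each of the latter periods reduces the modulus of the partial sum by at least $\beta_{\min}$ while it exceeds $\beta_{\max}$, and keeps it at most $\beta_{\max}$ afterwards. By induction it is at most $\beta_{\max}$ at the end of every block. Therefore
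\[
g^*=\sum_i\beta_i\one(x_1>a_i)\qquad\text{satisfies}\qquad\|g^*\|_\infty\leq(L+1)\beta_{\max}.
\]

Let $\G'$ be the sum of the coarse spaces of types $\{1,2\}$ and $t^\circ$, and let $P'$ be the $L_2(P)$ projection onto it. Let $\G^0$ be the sum of all coarse spaces. The space $\G'$ is the direct sum of its restrictions to the periods and to the two outer slabs. Hence $(I-P')\one(x_1>a_i)=e_i$, and $\G^0$ is the orthogonal sum of $\G'$ and the lines spanned by the $e_i$. The coefficient of $e_i$ in $F\in\G^0$ is the jump of $F$ at $a_i$. Lemma \ref{lem:local}(i) gives
\begin{equation}\label{eq:coarsejump}
h\sum_j(\Delta_jF)^2\leq C\|F\|^2\qquad\text{for }F\in\G^0 .
\end{equation}
This proves the second assertion.

The $L_2(P)$ projection of $m$ onto $\G^0$ is
\[
F^*=P'm+\sum_i\beta_ie_i=g^*+P'(m-g^*).
\]
In each block only the first $L$ periods contribute to $\Lambda(F^*)$, and their weights $\varphi(j)$ add up to $L/4+O(1)$. There are at least $c/(Lh)$ blocks, so $\tau\Lambda(F^*)\geq4c_0$ for a constant $c_0>0$. By Lemma \ref{lem:local}(ii), $F^*$ is a sum of three coarse histograms, each of norm at most $CL$.

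Let $T$ be the empirical residual operator of one coarse sweep and $\widehat P_0$ the empirical projection onto $\G^0$. Then
\[
F_N-F^*=-T^NF^*+(I-T^N)\widehat P_0(Y-F^*).
\]
Put $\zeta=\|\widehat P_0(Y-F^*)\|_n$. On $\Omega$, Lemma \ref{lem:rz} yields
\[
\|F_N-F^*\|\leq C(L/\sqrt N+\zeta)\leq C(\eta+\zeta).
\]
By \eqref{eq:Lbound} and \eqref{eq:coarsejump}, $\tau\Lambda(F_N)\geq4c_0-C\eta-C\zeta$. We fix $\eta$ so small that $C\eta\leq c_0$.

It remains to bound $\zeta$. Let $(f_l)$ be an $L_2(P)$-orthonormal basis of $\G^0$. On $\Omega$ we have $\zeta^2\leq2\sum_l\langle Y-F^*,f_l\rangle_n^2$. Each of these inner products has mean zero, and $\sum_lf_l^2\leq Ch^{-r-1}$ by Lemma \ref{lem:grid}(iv). Thus $E[\zeta^2\one_\Omega]\leq Ch^{-r-1}EY_1^2/n\leq Ch$.
\end{proof}

We can now define the schedule of the theorem. Put $N=\lceil(K/h)^{1/2}\rceil$, so that $K=o(N)$ and $N=o(1/h)$. Take $\delta=1/2$, draw $U$ uniformly, and choose $\tau$ with $\tau\cos(2\pi U_1)\geq0$. There are three stages.
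\begin{itemize}
\item[1.] Visit the types $\{1\}$, $\{1,2\}$ and $t^\circ$ in the order of a sweep, $N$ times each. The first visit to a type builds its coarse partition, one split per step. Each later visit makes one split, at a new cut $\xi_j$ with $j>j_1$. At least $c/h$ such cuts are available.
\item[2.] Visit each nonempty type once and make its remaining splits one at a time, except for $K$ splits that separate disjoint pairs of neighbouring final leaves. This is possible because each type has a leaf containing $\{x_1\leq\xi_{j_0}\}$, and this leaf can be cut into rows of at least $c/h$ final leaves.
\item[3.] Make $K$ sweeps. Each step with $t\neq\emptyset$ makes one of the postponed splits.
\end{itemize}
This schedule is elementary and has $S\asymp h^{-r}$ steps.

We first verify (i). The conditions of HMM on the partitions refer only to the last $O((\log n)^2)$ steps, and these belong to stage 3. Their Condition 3 asks that these steps contain $C\log n$ consecutive segments in which every type occurs. Their Condition 4 asks that the side lengths be at most $\delta_{1,n}$ in mean square. Both hold. In stage 3, a nonempty intersection of leaves of types $t$ and $t'$ has sides in $[h/2,4h]$ in the coordinates of $t\cup t'$, and hence probability at least $ch^{2r}$. Over all steps and all $V$ trees there are polynomially many such boxes, and $nh^{2r}\asymp h^{-2}$. We apply Bernstein's inequality, the Gaussian tail bound and a union bound, and use that $p$ and $m$ are Lipschitz. With probability tending to one, all histogram estimators of the densities of $X_t$ and $X_{t\cup t'}$ on these boxes, and all leaf averages of $Y$, are then uniformly within $Ch\sqrt{\log n}$ of the true densities and of $E[Y|X_t=\cdot\,]$, respectively. Conditions 6--8 of HMM bound norms of these density errors, of errors of their ratios, and of their integrals against bounded functions, for single trees or averaged over trees. They follow with the bound $h\log n$. Their Condition 5 asks that the density ratios and leaf averages change by at most $\delta_{1,n}(\log n)^{-2}=h\log n$ in $L_2$ during the last steps. It follows from the triangle inequality.

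For (ii), note that the residuals have mean zero after any step. In the sweeps of Lemma \ref{lem:coarse}, steps with a trivial partition therefore have no effect, apart from an initial constant that the next step absorbs. The other three types all have cuts at $\xi_{j_0}$ and $\xi_{j_1}$. So the fit between these cuts is not affected by splits outside. On $\Omega$ the fit after stage 1 thus equals $F_N$ on that slab, and it has the same value of $\Lambda$. Stages 2 and 3 contain $K+1$ visits to the type $\{1\}$. By \eqref{eq:energy}, \eqref{eq:slow} and the Cauchy--Schwarz inequality, on $\Omega$,
\[
|\Lambda(\widehat m)-\Lambda(F_N)|\leq C\sqrt{K+1}/L\to0 .
\]
For large $n$ we conclude that
\begin{equation}\label{eq:final}
\tau\Lambda(\widehat m)\geq2c_0-C\zeta\qquad\text{on }\Omega .
\end{equation}
Lemma \ref{lem:grid}(i),(ii) and \eqref{eq:Lbound} give $\|\widehat m-m\|_1\geq c|\Lambda(\widehat m)|-Ch$. This proves (ii).

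For (iii) we use a test function that is the same for all trees,
\[
u(x)=-\varphi(x_1/h)\sin(2\pi x_1/h).
\]
For a given tree let $\widetilde u(x)=-\varphi(j)\sin(2\pi x_1/h)$ if $\xi_j<x_1\leq\xi_{j+1}$ with $j_0<j<j_1$, and $\widetilde u(x)=0$ otherwise. Then $|u-\widetilde u|\leq1/L$. The function $-\sin(2\pi x_1/h)$ has integral zero over $(\xi_j,\xi_{j+1}]$ and integral $h\cos(2\pi U_1)/\pi$ over its right half. Hence
\[
\int\widehat m\,\widetilde u\,\mathrm dx=\frac{\cos(2\pi U_1)}\pi\Lambda(\widehat m),\qquad\Big|\int m\,\widetilde u\,\mathrm dx\Big|\leq Ch .
\]
By Lemma \ref{lem:grid}(iv), the events $\Omega$ of all $V$ trees hold simultaneously with probability tending to one. In that case \eqref{eq:final} and the choice of $\tau$ give
\[
\int\Big(\frac1V\sum_v\widehat m^v-m\Big)u\,\mathrm dx\geq\frac{2c_0}{\pi V}\sum_v|\cos(2\pi U_1^v)|-\frac CV\sum_v\zeta^v\one_{\Omega^v}-C\Big(h+\frac1L\Big).
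\]
The right-hand side converges in probability to $4c_0/\pi^2$, by the law of large numbers and Markov's inequality. Since $|u|\leq1$ and $p$ is bounded below, (iii) follows. As $u$ depends only on $x_1$ and $\int u\,\mathrm dx\to0$, the same argument shows that the main effect of $x_1$, identified with respect to Lebesgue measure, is estimated inconsistently. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:proof2}

In this subsection $T$ is the empirical residual operator of one sweep on the final partitions.

For (i), by linearity and \eqref{eq:noise} we may assume that $\varepsilon=0$. The residual norm never increases, so the error is at most $\|m\|_\infty$. Let $F_t\in\G_t$ be the components before the last $K$ sweeps. They are sums of at most $|T_r|N$ increments in total, so $\sum_t\|F_t\|_n\leq C\sqrt N$ by \eqref{eq:energy}. Choose $\bar m_t\in\G_t$ with $\|m_t-\bar m_t\|_\infty\leq Ch$. The final residual is
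\[
T^K\Big(m-\sum_t\bar m_t\Big)+T^K\sum_t(\bar m_t-F_t).
\]
By Lemma \ref{lem:rz} its norm is at most $Ch+C\sqrt{N/K}$.

For (ii), put $\delta=\min\{1/2,\theta N/K\}$ with a small constant $\theta>0$. Then $\delta/h^2\to\infty$. Take $U=0$ and $\tau=1$. Make $N$ sweeps on the partitions of Lemma \ref{lem:coarse} and then $K$ sweeps on those of Subsection \ref{sec:grids}. Since $K$ may now exceed $N$, we need a better bound on the increments than in the previous proof. We work on the intersection of $\Omega$ and $\{\|\widehat P\varepsilon\|_n^2\leq\delta\}$, which has probability tending to one by \eqref{eq:noise}. Define
\[
G=\sum_j\Delta_jF_N\,\one(\xi_j<x_1\leq\xi_j+\delta h),\qquad H=m_h-F_N-G .
\]
Both functions lie in $\G$. Lemma \ref{lem:coarse} gives $\|G\|^2\leq C\delta$, and so $\|H\|\leq C$. Moreover $\Delta_jH=0$ for all $j$. By Lemma \ref{lem:grid}(iii), $H$ is a sum of final histograms of bounded norm. Since $Y-F_N=\varepsilon+(m-m_h)+G+H$, Lemma \ref{lem:rz} gives
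\[
\|\widehat PT^k(Y-F_N)\|_n=\|T^k\widehat P(Y-F_N)\|_n\leq C\big(k^{-1/2}+\delta^{1/2}\big),\qquad k\geq1 .
\]
Let $g_i$ be the increment of type $\{1\}$ in the $i$th of the last $K$ sweeps. By \eqref{eq:energy} and the Cauchy--Schwarz inequality,
\[
\sum_{k<i\leq\min\{2k,K\}}\|g_i\|_n\leq C\big(1+\sqrt{k\delta}\big).
\]
We sum over the powers of two $k<K$ and use $\|g_1\|_n\leq C$. With \eqref{eq:slow} this yields
\[
|\Lambda(\widehat m)-\Lambda(F_N)|\leq C\,\frac{\log(2K)+\sqrt{K\delta}}L\leq o(1)+C\sqrt\theta .
\]
In the last step we used $K\leq h^{-4}\leq n$, $L\asymp\sqrt N\geq(\log n)^{3/2}$ and $K\delta\leq\theta N$. The constant $C$ does not depend on $\theta$. Fix $\theta$ with $C\sqrt\theta\leq c_0$. By Lemma \ref{lem:coarse}, $\Lambda(\widehat m)\geq c_0$ with probability tending to one. Lemma \ref{lem:grid}(i),(ii) and \eqref{eq:Lbound} then give $\|\widehat m-m_h\|^2\geq c\delta$. By \eqref{eq:equiv} the same holds in the empirical norm. Since $\|m-m_h\|_\infty^2=o(\delta)$, the claim follows. \hfill$\square$

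\subsection{Proof of Theorem \ref{thm:stump}}

Use the partitions of Subsection \ref{sec:grids} with any $U$, $\delta=1/2$, $j_0=\lceil1/(4h)\rceil$ and $j_1=\lfloor3/(4h)\rfloor$. Put $j^*=\lfloor1/(2h)\rfloor$. The first step splits the type $\{1\}$ at $a^*=\xi_{j^*}+h/2$. It is followed by stages 2 and 3 of Subsection \ref{sec:proof1}, where stage 2 begins with the type $\{1,2\}$. The conditions of HMM are verified as before. The remaining statements hold with probability tending to one.

The first step fits a bounded step function $g$ whose jump at $a^*$ converges to $1/2$ in probability. After the visit to $\{1,2\}$, the leaves of this type have sides at most $4h$. Some histogram on them differs from $m-g$ by at most $Ch+C\one(|x_1-a^*|\leq4h)$. Together with \eqref{eq:noise}, this shows that the residual $R$ after the visit satisfies $\|\widehat PR\|_n^2\leq Ch$.

For $L=\lceil C_1K\rceil$, with a large constant $C_1$, consider
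\[
\Lambda^*(F)=\sum_j\big(1-|j-j^*|/L\big)_+\Delta_jF .
\]
Note that $L=o(1/h)$. This functional vanishes on $\G_t$ for $t\neq\{1\}$. For $f\in\G_{\{1\}}$, summation by parts and the Cauchy--Schwarz inequality give $|\Lambda^*(f)|\leq C(Lh)^{-1/2}\|f\|$. There are $K+1$ further visits to the type $\{1\}$. By \eqref{eq:energy} and \eqref{eq:equiv},
\[
|\Lambda^*(\widehat m)-\Lambda^*(g)|\leq C(Lh)^{-1/2}(Kh)^{1/2}\leq1/8
\]
if $C_1$ is large. Hence $\Lambda^*(\widehat m)\geq1/4$, and so $\sum_j(\Delta_j\widehat m)^2\geq1/(32L)$. Lemma \ref{lem:grid}(i),(ii) gives $\|\widehat m-m\|\geq c(h/K)^{1/2}-Ch$. The last term is negligible because $Kh\to0$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:restart}}

By \eqref{eq:noise} we may again assume that $\varepsilon=0$. We compare the algorithm with exact backfitting in $L_2(P)$. Let $\Pi_t$ be conditional expectation given $X_t$, and let $t_s$ be the type of step $s$. Put
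\[
f_0=m,\qquad g_s=\Pi_{t_s}f_{s-1},\qquad f_s=f_{s-1}-g_s .
\]
Let $F$ be a sum of square integrable functions of $x_t$, $t\in T_r$. Its Hoeffding decomposition with respect to Lebesgue measure satisfies $\sum_t\|F_t\|\leq C\|F\|$. By Lemma \ref{lem:rz}, a fixed number of exact sweeps halves the norm of every such $F$. All $f_s$ are of this form, so $\|f_s\|\leq C\gamma^s$ for some $\gamma<1$.

The iterates are also smooth. If $k\notin t$, then $\partial_k\Pi_tf=0$. If $k\in t$, then
\[
\partial_k\Pi_tf=\Pi_t\partial_kf+\Pi_t\{f\,\partial_k\log(p/p_t)\},
\]
where $p_t$ is the density of $X_t$. In both cases $\|\partial_kf_s\|\leq\|\partial_kf_{s-1}\|+C\|f_{s-1}\|$. Hence the gradients of $f_s$ and $g_s$ are bounded in $L_2(P)$, uniformly in $s$. By the Poincar\'e inequality on each leaf, $g_s$ is within $Ch$ of $\G_{t_s}$ in $L_2(P)$.

Let $R_s$ be the residual of the algorithm and $\widehat P_s$ the empirical projection onto $\G_{t_s}$. At the data points,
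\[
R_s-f_s=(I-\widehat P_s)(R_{s-1}-f_{s-1})+(I-\widehat P_s)g_s-\widehat P_sf_s .
\]
We have $E\|(I-\widehat P_s)g_s\|_n^2\leq Ch^2$. The function $f_s$ has conditional mean zero on every leaf $\mathcal I$ of type $t_s$, and these leaves have probability at least $ch^r$. Therefore
\[
E\|\widehat P_sf_s\|_n^2\leq\frac1n\sum_{\mathcal I}E[f_s(X)^2\,|\,X\in\mathcal I]\leq\frac C{nh^r}\leq Ch^2 .
\]
It follows that $(E\|R_s\|_n^2)^{1/2}\leq C\gamma^s+Csh$. Take $s=\lceil\log h/\log\gamma\rceil$. Later steps do not increase $\|R_s\|_n$, and the theorem follows. \hfill$\square$

\appendix

\section{Examples for Condition \ref{condB}}\label{app}

Suppose that $X_2$ and $X_3$ are not conditionally independent given $X_1$, and take $q=3$. For some $x^\circ\in(0,1)$ their conditional distribution function does not factorize, so $\mathrm{Cov}^\circ(\psi,\chi)\neq0$ for some $\lambda,\lambda'\in(0,1)$. The second expression in Condition \ref{condB} equals $E^\circ[\mathrm{Cov}^\circ(m(X),\psi\,|\,\chi)]$ and is linear in $m$. Since $p$ is positive, it is negative whenever $m$ is a strictly increasing function of $x_2$. So it vanishes only on a hyperplane, and it does not vanish in example \eqref{eq:example}.

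Now let $r\geq3$ and suppose that some $E[m(X)|X_k,X_l]$ is not constant. After relabelling, $g(x_2)=E[m(X)|X_1=x^\circ,X_2=x_2]$ is continuous and not constant for some $x^\circ\in(0,1)$. Take $q=2$ and any $\lambda'\in(0,1)$. The function $g-E^\circ[g|\chi]$ does not vanish almost everywhere. Hence its integral over $\{x_2\leq\lambda\}$ under the conditional law is nonzero for some $\lambda\in(0,1)$, which is the second requirement. The first holds because $\psi$ and $\chi$ are indicators of nested events with probabilities strictly between zero and one.

\end{document}
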